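# Local ground states and level crossings in the Gaussian spin glass on the Bethe lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero temperature cavity method of Mézard and Parisi assumes that there are many local ground states within a finite energy of the global one, and that their levels cross when the sample is changed locally. We prove this for the Ising spin glass with Gaussian couplings and no external field, on the random regular graph of any connectivity at least three. Let $f(N)=o(N)$, and count the macroscopically distinct states which are stable against $f(N)$ flips and lie within a large fixed energy $E$ of the ground state. With any prescribed probability less than one, their number lies between two growing exponentials of $E$; the constants depend on that probability. We also show that the droplet overturned by varying one random coupling has either a bounded size or a size proportional to $N$. The second case has a probability bounded away from zero.

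## I. Introduction

The cavity method at zero temperature [1] follows the response of the lowest states of a spin glass to the addition of a link or a site. Its replica symmetric version supposes that the ground state responds locally. To go further, Mézard and Parisi postulate a population of local ground states (LGS), configurations whose energy cannot be lowered by flipping at most $f(N)$ spins. Three features of this population underlie their computation:

- For a suitable $f(N)\to\infty$ there are many LGS at a finite energy above the ground state, and their number grows exponentially with this energy.
- A local change of the sample moves each of them by a vanishing fraction of the spins.
- The change can reorder the levels, so that the global ground state jumps.

They leave open the existence of these states and the choice of $f$, and identify this as a main obstacle to a rigorous treatment. In this paper we prove the three properties for Gaussian couplings in zero field, at every connectivity $k+1\ge3$. No perturbation is added to the Hamiltonian, and no average over $N$ is taken.

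Much is now known about the energy per spin. The cavity functional gives a bound [2], and its hierarchical version has recently been proved exact for large classes of diluted models [3]. Such results do not resolve energies of order one. The theorems on multiple valleys and disorder chaos [4], which reach diluted models at large connectivity [5], produce nearly orthogonal states, but in an energy window which diverges with $N$. Levels of order one have been described in models with one step of replica symmetry breaking, such as the pure spherical $p$-spin model [6], where moment computations are sharp. The Bethe lattice spin glass is expected to need infinitely many steps.

The response to a single coupling is described by the critical droplets of Newman and Stein, who link replica symmetry breaking to droplets whose boundary contains a finite fraction of the links [7]. On cubic lattices Chatterjee proved a power law lower bound on their mean size [8]. On the Bethe lattice, the instability of the replica symmetric solution and the low energy excitations have been studied numerically [9]. To our knowledge, system-size excitations of bounded energy had not been proved to exist there for any connectivity.

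Section II contains the definitions and the results. Section III excludes droplets of intermediate size, and Section IV shows that the droplets cannot all be finite. Section V counts the valleys, and Section VI finds an LGS in each of them. Section VII lists what remains open. An inequality for the cavity recursion on a tree is proved in the Appendix.

## II. Generalities

### A. The model and the results

Fix $k\ge2$ and put $d=k+1$. Each of $N$ sites carries $d$ half-links, with $dN$ even. A uniform pairing of the half-links gives the lattice $G$, with $m=dN/2$ links. The Hamiltonian is
$$H(\sigma)=-\sum_e J_e\,\chi_e(\sigma),\qquad \chi_{ij}(\sigma)=\sigma_i\sigma_j ,$$
where $\sigma_i=\pm1$ and the $J_e$ are independent with the standard Gaussian density $\varphi$. We identify $\sigma$ with $-\sigma$, and distances between configurations are Hamming distances modulo this flip.

The ground state is $\sigma^*$, and $M=-H(\sigma^*)$. The *excess* of $\sigma$ is $H(\sigma)-H(\sigma^*)$. Flipping a set $S$ changes the energy by twice its *cost*
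$$W_\sigma(S)=\sum_{e\in\partial S}J_e\chi_e(\sigma),$$
where $\partial S$ is the set of links leaving $S$. We write $W=W_{\sigma^*}$. All constants may depend on $k$.

We use three standard properties of the lattice [10]. Each holds with probability tending to one.

- **(G1)** For a constant $\kappa>0$, $|\partial S|\ge\kappa|S|$ whenever $|S|\le N/2$.
- **(G2)** Given $\zeta>0$ and a small enough $\epsilon>0$, every set $S$ of at most $\epsilon N$ sites spans at most $(1+\zeta)|S|$ links.
- **(G3)** If $d^{2R}=o(N)$, the ball of radius $R$ around a random site is a tree.

In particular we may assume $G$ connected, and identify $\sigma$ with the vector $\chi(\sigma)$.

A configuration is *$\ell$-stable* if no flip of at most $\ell$ spins lowers its energy. Let $\mathcal N_\ell(E,\delta)$ be the largest number of $\ell$-stable configurations of excess at most $E$ whose mutual distances are at least $\delta N$. For $\ell=0$ there is no stability requirement.

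**Theorem 1 (many local ground states).** *For every $\eta>0$ there are $\delta>0$ and $C<\infty$ such that*
$$\mathbb P\left(e^{\delta E}\le\mathcal N_\ell(E,\delta)\le e^{CE}\right)\ge1-\eta$$
*in each of the following cases.*

*(a) $\ell=0$, for all $N$ and all $E\in[1/\delta,N]$.*

*(b) $E\ge1/\delta$ is fixed, $\ell\le\epsilon N$ for a suitable $\epsilon=\epsilon(E,\eta)>0$, and $N$ is large. This covers every choice $\ell=f(N)=o(N)$.*

*(c) $1/\delta\le E=E_N=o(N)$, $\ell=f(N)$ for some $f(N)\to\infty$ depending on $(E_N)$, and $N$ is large.*

For a link $e$, let $\chi^{e,+}$ and $\chi^{e,-}$ minimize $H$ under the constraints $\chi_e=+1$ and $\chi_e=-1$. They do not depend on $J_e$. There is a threshold $\theta_e$, also independent of $J_e$, such that the ground state is $\chi^{e,+}$ for $J_e>\theta_e$ and $\chi^{e,-}$ for $J_e<\theta_e$. The *critical droplet* $D_e$ is the set of at most $N/2$ sites whose flip exchanges these two configurations [7]. For a loop we put $D_e=\emptyset$ and omit it from sums over thresholds.

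**Theorem 2 (level crossings).** *Let $e$ be a uniformly random link.*

*(a)* $\displaystyle\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P\left(L<|D_e|<N/L\right)=0.$

*(b) There is $\epsilon>0$ such that $\mathbb P(|D_e|\ge\epsilon N)\ge\epsilon$ for all large $N$.*

**Theorem 3 (the choice of $f$).** *Fix $E,\delta>0$. With probability tending to one as $N\to\infty$ and then $\epsilon\to0$, every configuration of excess at most $E$ is within distance $\delta N$ of an $\epsilon N$-stable configuration of no greater energy.*

At bounded excess, all choices $f(N)=o(N)$ therefore define the same states, up to displacements $o(N)$. Theorem 3 also gives the second property of the Introduction. Resampling a random coupling, or exchanging the ends of two random links, changes all energies by $O(1)$ and preserves the law of the sample. Every LGS of bounded excess in one sample is thus within $o(N)$ of an LGS of bounded excess in the other.

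The theorems hold as well for the uniform simple regular graph. Since $G$ is simple with probability bounded below, only Theorem 2(b) needs a comment, which is given in Section IV.

### B. Elementary properties of the droplets

Flipping one end of $e$ shows that $|\theta_e|$ is at most the sum of the other $|J_g|$ at that end. So the thresholds are tight. Theorem 2(b) then implies that resampling one random coupling moves the ground state by $\epsilon N$ spins with probability bounded below.

The droplet $D_e$ is the cheapest set with $e$ in its boundary, and
$$W(D_e)=|J_e-\theta_e|,\qquad \mathbb P\left(W(D_e)\le\alpha\mid G,\,(J_g)_{g\ne e}\right)\le\alpha. \tag{1}$$
It is almost surely connected. Indeed, a component not touching $e$ would have a positive cost in both $\chi^{e,+}$ and $\chi^{e,-}$, while these two costs are opposite.

The next lemma says that a level crossing is seen equally often from all the links on the boundary of its droplet. It is related to the sum rules for avalanches of [11].

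**Lemma 1.** *Fix $G$, and let the $J_e$ be independent with continuous densities $\psi_e$. For each pair $\chi\ne\chi'$ there is a number $\lambda(\chi,\chi')\ge0$ such that, for every $e$ with $\chi_e\ne\chi'_e$,*
$$\mathbb E\left[\psi_e(\theta_e);\ \{\chi^{e,+},\chi^{e,-}\}=\{\chi,\chi'\}\right]=\lambda(\chi,\chi').$$

*Proof.* The couplings for which $\chi$ and $\chi'$ are both ground states form a cone in the hyperplane $\langle J,\chi-\chi'\rangle=0$. The left side is the integral of $\prod_g\psi_g(J_g)$ over this cone, parametrized by the coordinates other than $J_e$. All nonzero entries of $\chi-\chi'$ have the same modulus, so a change of the omitted coordinate has Jacobian one. ∎

**Lemma 2.** *Fix a graph, a link $g$ and two families of configurations. Let $\sigma$ and $\sigma'$ minimize $H$ in the two families. Then*
$$\mathbb P\left(\chi_g(\sigma)\ne\chi_g(\sigma'),\ |H(\sigma)-H(\sigma')|\le\alpha\right)\le\alpha .$$

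*Proof.* Condition on the other couplings and fix a sign $s$. Compare the least energy in the first family with $\chi_g=s$ and the least energy in the second with $\chi_g=-s$. Their difference is affine in $J_g$, with slope $\pm2$. The event thus confines $J_g$ to two intervals of length $\alpha$, and $\varphi\le1/2$. ∎

## III. Absence of droplets of intermediate size

A droplet of size $o(N)$ is nearly a tree, so it has few points where three long branches meet. We show that if large droplets of this kind occurred, cavity operations would produce too many such points. The scheme is borrowed from percolation theory [12]. The difficulty here is that a local change may reorganize the whole ground state, so the operations must keep exact control of it.

Say that a set $D$ has *$j$ arms at $a$ on scales $(n,R)$* if the ball of radius $R$ around $a$ is a tree, and $D$ contains $j$ paths of length $R$ starting at $a$ whose $n$-th sites are distinct. Consider the following statement.

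> $(A_j)$ There are a fixed $n$, a sequence of sizes $N\to\infty$, and $R_N\to\infty$, $\epsilon_N\to0$ with this property: with probability bounded below, $|D_e|\le\epsilon_NN$ and $D_e$ has $j$ arms on scales $(n,R_N)$ at the end of $e$ which it contains.

If Theorem 2(a) fails, then $(A_1)$ holds, by (G3) and the connectedness of $D_e$. Since $(A_4)$ implies $(A_3)$, the next two lemmas prove Theorem 2(a).

### A. Three arms are impossible

**Lemma 3.** *$(A_3)$ is false.*

*Proof.* Fix $\ell$ and $\zeta$. Call $x\in S$ a *fork* if three paths of length $\ell$ in $S$ start at $x$ and are otherwise disjoint. If $S$ has three arms at $a$ and $R_N\ge n+\ell$, there is a fork within distance $n$ of $a$.

A tree with $|S|$ sites has at most $|S|/\ell$ forks. To see this, choose at each fork three branches having at least $\ell$ sites. Take the subtree spanned by the forks, and add one leaf for each chosen branch which contains no fork. Every fork now has degree at least three, so the added leaves outnumber the forks. They represent disjoint sets of at least $\ell$ sites.

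Now let $S$ be connected, with $R_N\le|S|\le\epsilon_NN$. By (G2), a spanning tree of $S$ omits at most $\zeta|S|+1$ links. So $S$ has at most $|S|/\ell+C_\ell(\zeta|S|+1)$ forks. By (G1), the fraction of the links of $\partial S$ at which $S$ has three arms is at most
$$\beta=C_n\left(1/\ell+C_\ell\zeta+o(1)\right).$$
Let $\mathcal A_e$ be the event in $(A_3)$, and write $D$ for the droplet between $\chi$ and $\chi'$. For a lattice satisfying (G1) and (G2), Lemma 1 gives
$$\sum_e\mathbb E[\varphi(\theta_e);\mathcal A_e]\le\beta\sum_{\{\chi,\chi'\}}\lambda(\chi,\chi')\,|\partial D|=\beta\sum_e\mathbb E\varphi(\theta_e)\le\beta m .$$
Let $N\to\infty$, then $\zeta\to0$, then $\ell\to\infty$. Since $\theta_e$ is tight, $\mathbb P(\mathcal A_e)\to0$ for a random link. ∎

### B. Doubling the number of arms

**Lemma 4.** *$(A_j)$ implies $(A_{2j})$.*

*Proof.* Decrease $R=R_N$ so that $d^{2R}\epsilon_N\to0$.

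*Choice of the links.* We add three requirements to the event in $(A_j)$, keeping its probability bounded below.

First, after enlarging $n$, we may require that $\partial D_e$ contain a link $g\ne e$ within distance $n$. Otherwise $D_e$ contains $n$ full generations of a branch, and so has $k^2\ge3$ arms on scales $(2,n)$. By Lemma 3 and a diagonal argument, the probability of this together with $|D_e|\le\epsilon_NN$ vanishes as $N\to\infty$ and then $n\to\infty$.

Second, we may require $|\theta_e|\ge\alpha_0$ for a small $\alpha_0>0$. This follows from Lemma 2 on $G-e$, applied to the families $\chi_e=\pm1$ and to each of the boundedly many possible $g$.

Third, we may require that $e$ be unsatisfied in the ground state. This happens when $J_e$ lies between $0$ and $\theta_e$, and the other requirements do not involve $J_e$.

Call such a link *good*. A random link is good with probability at least some $p>0$.

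*Link removal.* Choose $q$ independent random links, where the constant $q$ is fixed below. By Jensen's inequality they are all good with probability at least $p^q$. With probability $1-o(1)$ their $R$-neighbourhoods are disjoint trees, and each of their droplets of size at most $\epsilon_NN$ stays at distance more than $R$ from the other chosen links.

Delete the $q$ links. This gives a cavity graph $\Gamma$ with $2q$ cavity sites. By (G1) it is connected with probability $1-o(1)$. From now on costs refer to the ground state of $\Gamma$.

For cavity sites $a\ne b$, let $D(a,b)$ be the cheapest set containing $a$ but not $b$. Draw an arrow $a\to b$ if this set:

- has at most $\epsilon_NN$ sites;
- has $j$ arms at $a$, and a boundary link within distance $n$ of $a$;
- stays at distance more than $R$ from all cavity sites other than $a$ and $b$.

The arrows depend only on $\Gamma$ and its couplings. If $a\to b$ and $a\to b'$, then $D(a,b)=D(a,b')$, because each set competes in the definition of the other.

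Suppose that all the deleted links are good. They are unsatisfied, so deleting them raises the cost of a set by the sum of $|J_e|$ over the deleted links in its boundary. The ground state is therefore unchanged. If $e=ab$ is deleted and $a\in D_e$, every set separating $a$ from $b$ has its cost raised by at least $|J_e|$, and $D_e$ by exactly $|J_e|$. Hence $D(a,b)=D_e$. So with probability at least $p^q-o(1)$, every deleted link carries an arrow.

Given $\Gamma$ and its couplings, the deleted links form a uniform pairing of the cavity sites. Suppose that no two cavity sites point to $d-2$ common sites. The numbers $n_b$ of arrows entering $b$ then satisfy $\sum_b\binom{n_b}2\le(d-3)\binom{2q}2$, so there are at most $Cq^{3/2}$ arrows. The probability that a uniform pairing uses only arrows is at most
$$\frac{(Cq^{3/2})^q}{q!\,(2q-1)!!}\le\left(\frac{C'}{\sqrt q}\right)^q .$$
Fix $q\ge d$ so large that this is less than $p^q/2$. Then, with probability bounded below, there are distinct cavity sites $a_1,a_2,b_1,\dots,b_{d-2}$ with $a_i\to b_l$ for all $i,l$.

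Put $D_i=D(a_i,b_l)$, with costs $c_1\le c_2$. We may require
$$c_2\le K,\qquad c_2-c_1\ge\alpha$$
for suitable constants $K,\alpha>0$. For the first inequality, $c_2$ is at most the cost of $\{a_2\}$, which is tight. For the second, some link within distance $n$ of $a_1$ lies in $\partial D_1$ but not in $\partial D_2$. Apply Lemma 2 to families defined by the values of $\sigma_{a_1}\sigma_{b_1}$ and of $\sigma_{a_2}\sigma_{b_1}$, with a union bound over the boundedly many sites, signs and links.

*Site addition.* Add two sites $v,v'$, join each of them to $d$ random cavity sites, and pair the remaining cavity sites at random. Give the new links fresh couplings. Up to $o(1)$ in total variation, this is the model on $N+2$ sites, and a random link $g$ at $v$ is a uniform link.

Choose the gauge in which the ground state of $\Gamma$ is $+1$ everywhere. With conditional probability bounded below, the following all hold:

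- $v$ is joined to $a_1,a_2,b_1,\dots,b_{d-2}$, and $g=vb_1$;
- $J_{va_1}<-K$ and $J_{va_2}>K$;
- $J_{vb_l}=-y_l$ with $0<y_l<\alpha/d$, for $l\ge2$;
- all new couplings away from $v$ are positive.

The droplet $D_g$ does not depend on $J_g$. We compute it at $J_g=-y_1$, where $y_1>0$ is defined by $\sum_l y_l=c_2-c_1$.

Let $S$ be the set of old sites with spin $-1$. Up to a constant, half the energy is the cost of $S$ in $\Gamma$ plus the sum of $|J|$ over the unsatisfied new links. We claim that this is at least $c_2$.

This is clear if $va_1$ or $va_2$ is unsatisfied. Otherwise $\sigma_{a_2}=\sigma_v=-\sigma_{a_1}$. If some $\sigma_{b_l}\ne\sigma_v$, then $S$ separates $a_2$ from $b_l$ and costs at least $c_2$. If all $\sigma_{b_l}=\sigma_v$, then $S$ separates $a_1$ from $b_1$ and all links $vb_l$ are unsatisfied, which gives at least $c_1+\sum_ly_l=c_2$.

The value $c_2$ is attained by $S=D_1$, $\sigma_v=+1$ and by $S=D_2$, $\sigma_v=-1$, with $\sigma_{v'}=+1$ in both cases. These two configurations are therefore $\chi^{g,+}$ and $\chi^{g,-}$, and
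$$D_g=\{v\}\cup(D_1\triangle D_2).$$
This set has at most $2\epsilon_NN+1$ sites. The arms of $D_1$ avoid $D_2$, and conversely. By (G3), $D_g$ has $2j$ arms at $v$ on scales $(n+1,R)$. Thus $(A_{2j})$ holds along the sizes $N+2$. ∎

## IV. Failure of the replica symmetric hypothesis

For the count of states we need Theorem 2(b) with a slowly varying weight.

**Proposition.** *Along a sequence of sizes $N\to\infty$, let $\rho(G,J)\in[0,1]$ be smooth in $J$, with $\liminf\mathbb E\rho>0$ and $\mathbb E|\nabla\rho|^2=o(N)$. Then for some $\epsilon>0$,*
$$\limsup_N\ \mathbb E\left[\rho;\ |D_e|\ge\epsilon N\right]>0 .$$

If Theorem 2(b) failed, a diagonal sequence would contradict this statement with $\rho=1$. For simple graphs, take for $\rho$ the indicator that $G$ is simple.

The gradient condition is used as follows. For a random link $e$ and any fixed $B$,
$$\mathbb E\ \operatorname*{osc}_{|J_e|\le B}\rho\ \le\ \varphi(B)^{-1}\,\mathbb E|\partial_e\rho|\ \to\ 0 . \tag{2}$$

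### A. An inequality on the tree

Recall the function $u(J,h)=\operatorname{sign}(Jh)\min(|J|,|h|)$ of [1]. Take a rooted tree of finite depth, with root $o$ and $k$ children at every internal site. The leaves carry independent random variables $u_x$. At an internal site put
$$h_x=\sum_{y\text{ child of }x}u_y,\qquad u_x=u(J_x,h_x),$$
with fresh standard Gaussians $J_x$.

Call $x$ *soft* if $|h_x|<|J_x|$; its spin then follows that of its parent. At a leaf, let $\mathcal S_x$ be the sure event. At an internal site, let $\mathcal S_x$ be the event that $x$ is soft and $\mathcal S_y$ holds for some child $y$. Finally, let $\mathcal K$ be the cone of even, nonnegative, integrable functions $p$ such that $p/\varphi$ is nonincreasing on $(0,\infty)$.

**Lemma 5.** *(i) Whatever the laws at the leaves, the law of $u_x$ restricted to the complement of $\mathcal S_x$ has a density in $\mathcal K$.*

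*(ii) If the laws at the leaves have densities in $\mathcal K$, then $\mathbb P(\mathcal S_o)\ge c_0\,\mathbb Eu_o^2$, where $c_0\in(0,1]$ depends only on $k$.*

The proof is in the Appendix.

### B. Proof of the Proposition

Suppose that the conclusion fails. By Theorem 2(a),
$$\omega(L):=\limsup_N\ \mathbb E[\rho;|D_e|>L]\,/\,\mathbb E\rho\ \to\ 0\qquad(L\to\infty).$$

*Reduction to a tree.* This step is a finite volume form of the metastate construction [13]. Choose a uniform directed link $(o,o')$, and let $B_R$ be the ball of radius $R$ around it. Start from couplings $J^0$, with ground state $\sigma^0$, and obtain $J$ by resampling the couplings in $B_R$. Let $\mathbb Q$ be the joint law weighted by $\rho(G,J^0)/\mathbb E\rho$. Under $\mathbb Q$, given $(G,o,o',J^0)$, the new couplings are still independent standard Gaussians.

Fix $R$ for the moment, and pass from $J^0$ to $J$ one link at a time. Before weighting, each intermediate sample has the law of the model. By (2), $\rho$ changes by $o(1)$ in probability along the way. Hence, under $\mathbb Q$, the droplets of all links of $B_R$ in all intermediate samples have tight sizes. Each step changes the ground state by at most one such droplet.

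Choose $R'\to\infty$ with $d^{2R'}=o(N)$, and then let $R\to\infty$ slowly enough. We still have $\rho(G,J)-\rho(G,J^0)\to0$ in probability. With $\mathbb Q$-probability $1-o(1)$, the ball $B_{R'}$ is a tree, and for every $g$ in $B_R$ the configurations $\chi^{g,\pm}$ of the sample $J$ agree with $\sigma^0$ at distance $R'$ and beyond.

These configurations are then the constrained ground states of the tree $B_{R'}$, with its boundary frozen at $\sigma^0$. On this tree define the cavity fields
$$h_{i\to j}=\sum_{l\sim i,\ l\ne j}u(J_{li},h_{l\to i}),$$
with infinite fields of sign $\sigma^0$ at the boundary. Let $C_{i\to j}$ consist of $i$ and of the sets $C_{l\to i}$, $l\ne j$, for which $|h_{l\to i}|<|J_{li}|$. For $g=ij$ in $B_R$, minimization on the tree gives
$$|\theta_g|=\min(|h_{i\to j}|,|h_{j\to i}|),\qquad D_g=C_{i\to j}\ \text{ if }\ |h_{i\to j}|<|h_{j\to i}| . \tag{3}$$

*The sets $C_{i\to j}$ have tight sizes.* Call a random directed link *generic* if it is chosen independently of the couplings, lies at bounded distance from $o$, and is uniformly distributed given $G$. A non-backtracking random walk of fixed length, started from a generic link in either direction, ends on a generic link. For every generic $g=ij$,
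$$\limsup_N\mathbb Q(|D_g|>L)\le\omega(L),\qquad\limsup_N\mathbb Q(|h_{i\to j}|\le\alpha)\le\omega(L)+C_L\alpha . \tag{4}$$
The second bound follows from (3): when $|D_g|\le L$, the threshold $\theta_g$ is one of boundedly many nontrivial signed sums of resampled couplings.

Given $\zeta>0$, choose $B$ so that $|h_{i\to j}|>B$ has probability at most $\zeta$. This is possible because $|u(J,h)|\le|J|$. Choose $\alpha$ so that the second limit in (4) is at most $\zeta$, and then $n$ with $k^n\alpha>2B$.

By Markov's inequality, outside an event of probability $2\zeta+o(1)$, at least half of the $k^n$ cavity fields lying $n$ generations behind $j$ exceed $\alpha$ in modulus. Condition on everything except the couplings of these $n$ generations. With probability at least some $c=c(n,B)>0$, they all exceed $B$ in modulus and have the signs which make every contribution positive.

In that case $|h_{j\to i}|>B$, so (3) gives $D_g=C_{i\to j}$ whenever $|h_{i\to j}|\le B$. Neither $h_{i\to j}$ nor $C_{i\to j}$ depends on these couplings. Hence
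$$\limsup_N\mathbb Q(|C_{i\to j}|>L)\le3\zeta+\omega(L)/c .$$
So $|C_{i\to j}|$ is tight for every generic link.

*The contradiction.* Condition on $(G,o,o',J^0)$ and consider the branch behind $o$. Write $C_x$ for the set attached to the link from $x$ to its parent. The cavity fields at depth $R$ are now deterministic.

Fix $n$. By Lemma 5(i) at depth $R$, the law of each $u_x$ at depth $n$ is close to a law with density in $\mathcal K$. The total variation distance is at most the conditional probability of $|C_x|\ge R-n$. Replace the laws accordingly, apply Lemma 5(ii) at depth $n$, and average. Since $u_o^2\le J_o^2$, we obtain
$$\mathbb Q(|C_o|\ge n)\ge c_0\,\mathbb E_{\mathbb Q}u_o^2-2\,\mathbb E_{\mathbb Q}\#\{x\text{ at depth }n:\ |C_x|\ge R-n\}-o(1).$$
The second term tends to zero by tightness. By (4), $\mathbb E_{\mathbb Q}u_o^2$ is bounded below, independently of $n$. This contradicts the tightness of $|C_o|$. ∎

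## V. Counting the valleys

### A. Lower bound

We change all the couplings by amounts of order $\sqrt{t/N}$. The levels then move like the competing particles of [14]. The idea is that $e^{o(t)}$ valleys cannot sustain the rate of macroscopic crossings found in Section IV.

Suppose that the lower bound in Theorem 1(a) fails. Then there is a sequence with $\delta\to0$ and $N\ge E\ge1/\delta$ along which the event
$$A=\left\{\text{(G1) holds and }\mathcal N_0(E,\delta)<e^{\delta E}\right\},$$
for a sample $(G,J^0)$, has probability bounded below. Put
$$t=\sqrt\delta\,E,\qquad s=t/N,\qquad J=\sqrt{1-s}\,J^0+\sqrt s\,\xi ,$$
where $\xi$ is an independent standard Gaussian vector. Then $t\to\infty$, $t/E\to0$ and $\delta E/t\to0$.

Let $\rho(G,J)=\mathbb P(A\mid G,J)$. Differentiating the Gaussian kernel gives $|\nabla\rho|^2\le1/s=o(N)$, so the Proposition applies to $\rho$. Below, thresholds and droplets refer to $J$. Fix $\epsilon>0$.

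Condition on $(G,J^0)\in A$. Call a configuration *low* if its excess in $J^0$ is at most $E$. Let $\mathcal Z$ be a maximal family of low configurations at mutual distances at least $\delta N$. For each $\chi$, let $z(\chi)\in\mathcal Z$ maximize $\langle z,\chi\rangle$. Adding the two inequalities which define $z(\chi)$ and $z(\chi')$ gives
$$\Delta(\chi,\chi'):=\tfrac12\left\langle\chi-\chi',\,z(\chi)-z(\chi')\right\rangle\ge0 .$$

A low $\chi$ differs from $z(\chi)$ on at most $d\delta N$ links. Suppose that $\chi$ and $\chi'$ are low and differ by a droplet $D$ with $|D|\ge\epsilon N$. Then, far enough along the sequence,
$$\Delta(\chi,\chi')\ge2|\partial D|-4d\delta N\ge|\partial D| .$$

Let $\psi_e$ be the conditional density of $J_e$, and let $\chi^*$ be the ground state of $J$. As a function of $\xi_e$, the vector $z(\chi^*)$ jumps only at $J_e=\theta_e$. Integration in $\xi_e$ gives
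$$\mathbb E_\xi[\xi_ez_e(\chi^*)]=\sqrt s\ \mathbb E_\xi\left[\psi_e(\theta_e)\left(z_e(\chi^{e,+})-z_e(\chi^{e,-})\right)\right].$$
Let $F_e$ be the event that $|D_e|\ge\epsilon N$ and both $\chi^{e,\pm}$ are low. Summing over $e$ and using Lemma 1 twice,
$$\mathbb E_\xi\langle\xi,z(\chi^*)\rangle=\sqrt s\sum_{\{\chi,\chi'\}}\lambda(\chi,\chi')\Delta(\chi,\chi')\ \ge\ \sqrt s\sum_e\mathbb E_\xi[\psi_e(\theta_e);F_e].$$
The left side is at most $\mathbb E_\xi\max_{z\in\mathcal Z}\langle\xi,z\rangle\le\sqrt{2m\delta E}$. For a random link we get
$$\mathbb E[\psi_e(\theta_e);A\cap F_e]\le\sqrt{\frac{2\delta E}{ms}}=\sqrt{\frac{4\delta E}{dt}}\ \to\ 0 . \tag{5}$$

It remains to rewrite this in terms of $\rho$. Let $\hat J$ be $J$ with $J_e$ replaced by $\theta_e$. Factorizing the joint density of $(J^0,J)$ in the other order shows that the left side of (5) equals
$$\mathbb E\left[\varphi(\theta_e)\ \mathbb P(A\cap F_e\mid G,\,J=\hat J)\right].$$
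At $\hat J$, both $\chi^{e,\pm}$ are ground states. The conditional mean of the excess of either one in $J^0$ is therefore $X(\hat J)$, where
$$X(J)=\mathbb E[M(J^0)\mid G,J]-\sqrt{1-s}\,M(J).$$
We have $\mathbb EX(J)\le sm$, and $X$ is 2-Lipschitz in each coordinate. So $\mathbb EX(\hat J)\le C(t+1)=o(E)$. On $\{|D_e|\ge\epsilon N\}$, Markov's inequality gives
$$\mathbb P(A\cap F_e\mid G,\,J=\hat J)\ge\rho(G,\hat J)-2X(\hat J)/E .$$
Thus (5) yields $\mathbb E[\varphi(\theta_e)\rho(G,\hat J);|D_e|\ge\epsilon N]\to0$. By (2) and the tightness of $\theta_e$, we conclude that $\mathbb E[\rho;|D_e|\ge\epsilon N]\to0$ for every $\epsilon>0$. This contradicts the Proposition and proves the lower bound.

### B. Upper bound

For $\gamma>0$, call $\tau$ a *$\gamma$-state* if $W_\tau(S)\ge-\gamma|\partial S|$ for all $S$. Write $w(\tau)=(J_e\chi_e(\tau))_e$.

**Lemma 6.** *Fix $G$ satisfying (G1).*

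*(i) Every $\sigma$ of excess at most $E$ is within distance $E/(2\kappa\gamma)$ of a $\gamma$-state of no greater energy.*

*(ii) The mean number of $\gamma$-states is at most $e^{\gamma m}$. For a Borel set $\mathcal B\subset\mathbb R^m$, the mean number of those with $w(\tau)+\gamma\mathbf 1\in\mathcal B$ is at most*
$$e^{\gamma m+\gamma^2m/2}\ \mathbb P(w(\sigma^*)\in\mathcal B)^{1/2}.$$

*Proof.* Part (i) is Ekeland's principle [15]. Let $n(\sigma,\tau)$ count the links on which $\chi(\sigma)$ and $\chi(\tau)$ differ, and let $\tau$ minimize $H(\tau)+2\gamma n(\sigma,\tau)$. The triangle inequality shows that $\tau$ is a $\gamma$-state. Comparison with $\sigma$ gives $H(\tau)\le H(\sigma)$ and $2\gamma n(\sigma,\tau)\le E$. Now use (G1).

For (ii), let $\mathcal C$ be the cone of vectors $w$ with $\sum_{e\in\partial S}w_e\ge0$ for all $S$. For a fixed $\tau$ the vector $w(\tau)$ is standard Gaussian, and it lies in $\mathcal C$ exactly when $\tau$ is the ground state. A Gaussian shift gives
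$$\sum_\tau\mathbb P\left(w(\tau)+\gamma\mathbf 1\in\mathcal C\cap\mathcal B\right)=\mathbb E\left[e^{\gamma M-\gamma^2m/2};\ w(\sigma^*)\in\mathcal B\right].$$
Both bounds follow from $M\le\sum_e|J_e|$, the inequality $\mathbb Ee^{\gamma|J_e|}\le e^{\gamma+\gamma^2/2}$, and Cauchy–Schwarz. ∎

Take
$$\gamma=\frac{2E}{\kappa\delta N}. \tag{6}$$
Lemma 6(i) then moves each configuration of excess at most $E$ by at most $\delta N/4$. So $\mathcal N_0(E,\delta)$ is at most the number of $\gamma$-states, whose mean is at most $e^{dE/(\kappa\delta)}$. Markov's inequality gives the upper bound in all cases of Theorem 1. Here $\delta$ is taken so small that (G1) has probability close to one for all $N\ge1/\delta$. Decreasing $\delta$ preserves the lower bound, so Theorem 1(a) is proved.

## VI. From valleys to local ground states

### A. A barrier around the ground state

Call a link *$(L,\alpha)$-fragile* if some nontrivial combination of the couplings within distance $L$ of it, with coefficients in $\{0,\pm1\}$, has modulus at most $\alpha$. This has probability at most $C_L\alpha$. These events are independent for links at mutual distances greater than $2L+2$.

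**Lemma 7.** *For every fixed $b>0$,*
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\mathbb P\left(\exists S:\ \epsilon N\le|S|\le2\epsilon N,\ W(S)\le b\epsilon\right)=0 .$$

*Proof.* Put $\alpha=b\epsilon$ and fix $L$. Such a set $S$ has at least $\kappa\epsilon N$ boundary links, and each of them satisfies $W(D_e)\le\alpha$. We sort these links by the size of $D_e$.

If one of them has $|D_e|\ge N/L$, then at least $\kappa N/L$ links $g$ have $W(D_g)\le\alpha$. By (1), this has probability at most $CL\alpha$.

Next consider the links with $L<|D_e|<N/L$ and $W(D_e)\le\alpha$. By (1) and Markov's inequality, their number exceeds $\kappa\epsilon N/2$ with probability at most
$$Cb\ \mathbb P(L<|D_e|<N/L).$$

Outside these two events, at least $\kappa\epsilon N/2$ links of $\partial S$ have $|D_e|\le L$. These links are $(L,\alpha)$-fragile. We exclude this by a union bound.

The components of $S$ have disjoint boundaries and nonnegative costs, which add up to at most $\alpha$. At most $\alpha\sqrt N$ of them cost more than $N^{-1/2}$. Each of the others has a boundary link with $W(D_e)\le N^{-1/2}$, and by (1) the mean number of such links is $O(\sqrt N)$. So with probability $1-o(1)$, every such $S$ has at most $N^{2/3}$ components.

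There are at most $e^{o(N)}C^{\epsilon N}$ sets of size at most $2\epsilon N$ with so few components: choose one site in each component and explore from it. A given set has $\kappa\epsilon N/2$ fragile boundary links with probability at most $2^{2d\epsilon N}(C_L\alpha)^{c_L\epsilon N}$. For small $\epsilon$, the union bound tends to zero.

Let $N\to\infty$, then $\epsilon\to0$, then $L\to\infty$, and use Theorem 2(a). ∎

### B. Proof of Theorem 3

Take $\gamma$ as in (6), so that $\gamma N$ is a constant, and put $b=2d\gamma N$. Let $\mathcal B$ be the set of vectors $w$ with $\sum_{e\in\partial S}w_e\le b\epsilon$ for some $S$ of size between $\epsilon N$ and $2\epsilon N$.

By Lemmas 6(ii) and 7, with probability tending to one no $\gamma$-state has $w(\tau)+\gamma\mathbf 1\in\mathcal B$. Every $\gamma$-state then satisfies
$$W_\tau(S)>b\epsilon-\gamma|\partial S|\ge0\qquad\text{for }\ \epsilon N\le|S|\le2\epsilon N . \tag{7}$$

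Given $\sigma$ of excess at most $E$, take the $\gamma$-state $\tau$ of Lemma 6(i). Minimize the energy over all flips of at most $2\epsilon N$ spins of $\tau$. By (7), the best flip has fewer than $\epsilon N$ spins. Any further flip of at most $\epsilon N$ spins stays in the range of the minimization, so the result is $\epsilon N$-stable. Its energy is at most $H(\sigma)$, and its distance from $\sigma$ is at most $(\delta/4+\epsilon)N$. ∎

### C. End of the proof of Theorem 1

Apply part (a) with $\eta/3$, and call its constant $3\delta$. This provides $e^{3\delta E}$ configurations of excess at most $E$, at mutual distances at least $3\delta N$. It suffices to move each of them by at most $\delta N$ to a stable configuration of no greater energy. In case (b), Theorem 3 does this.

In case (c), fix $L$ and put $\alpha=\sqrt{E/N}$. Flip connected sets of at most $L$ sites as long as this lowers the energy. The final configuration is $L$-stable. Each flip gains more than $2\alpha$ unless its boundary links are $(L,\alpha)$-fragile, and the total gain is at most $E$. For every starting configuration, the number of sites changed is therefore at most
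$$\frac{LE}{2\alpha}+C_L\,\#\{\text{fragile links}\}.$$
The mean of this bound is at most $C'_L\sqrt{EN}$. It remains $o(N)$ if $L=f(N)$ grows slowly enough. ∎

## VII. Conclusion

For Gaussian couplings in zero field, the population of states postulated by the cavity method exists at every connectivity $k+1\ge3$. Its size grows exponentially with the excess energy, and a single coupling can make its levels cross. At bounded excess, the choice of $f(N)=o(N)$ does not affect the states seen at a macroscopic resolution.

Several points are not settled here.

- We do not prove the Poisson law of the levels or the independence of the cavity fields, which [1] postulates for the one step approximation.
- We do not show that $E^{-1}\log\mathcal N_\ell$ converges, or that the states are nearly orthogonal. Our constants depend on the confidence level $\eta$.
- At extensive excess we count valleys, but we do not prove their stability. The positivity of the complexities $\Sigma_a$ and $\Sigma_b$ of Appendix C of [1], and their equality, do not follow.
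- The continuity of the couplings is essential, so the $\pm J$ model is not covered.

## Appendix: The cavity recursion on a tree

We prove Lemma 5. Call a function *unimodal* if it is even, nonnegative and nonincreasing on $(0,\infty)$. Convolutions of integrable unimodal functions are unimodal. Put $T(t)=\mathbb P(|J|>|t|)$, and recall that $T/\varphi$ decreases on $(0,\infty)$.

*Proof of (i).* Let $q_x$ be the density of $u_x$ on the complement of $\mathcal S_x$. It vanishes at the leaves. At an internal site,
$$q_x(t)=\varphi(t)\,\mathbb P(|h_x|>|t|)+T(t)\,(q_1*\dots*q_k)(t),$$
where $1,\dots,k$ label the children. By induction, both terms are in $\mathcal K$.

*Proof of (ii).* The full densities $p_x$ of the $u_x$ obey the same recursion, so they are all in $\mathcal K$. The density of $u_x$ on $\mathcal S_x$ is $f_x=p_x-q_x$.

We use the zero bias transform and the peakedness order [16]. Define
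$$p^\circ(t)=\int_{|t|}^\infty y\,p(y)\,dy ,$$
whose integral is the second moment of $p$. Every $p\in\mathcal K$ is a mixture of functions $\varphi\mathbf 1_{[-a,a]}$, $0<a\le\infty$, and for these $p-p^\circ=\varphi(a)\mathbf 1_{[-a,a]}$. Hence $p-cp^\circ$ is unimodal for $p\in\mathcal K$ and $0\le c\le1$. In particular $p^\circ\le p$.

For even functions, write $f\succeq f'$ if $\int_0^t(f-f')\ge0$ for all $t>0$. This order is preserved by multiplication by $T$ and by convolution with an integrable unimodal function. We prove by induction that, for a small $c_0$,
$$f_x\succeq c_0\,p_x^\circ . \tag{8}$$
Integrating (8) at the root gives (ii). At a leaf $f_x=p_x$, so (8) holds.

Consider an internal site, with $h=h_x$ and $s^2=\mathbb Eh^2$. Since $|u_y|\le|J_y|$, or $p_y^\circ\le p_y$ at a leaf, we have $s^2\le k$. The density of $h$ is $p_h=p_1*\dots*p_k$. Writing $\mathbb E[h;h>t]=\sum_y\mathbb E[u_y;h>t]$ shows that $p_h^\circ$ is the sum of the $k$ convolutions in which one factor $p_y$ is replaced by $p_y^\circ$. Let $r$ be the sum of the $\binom k2$ convolutions in which two factors are replaced.

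By the induction hypothesis, $q_y\preceq p_y-c_0p_y^\circ$, and both sides are unimodal. Replace the factors one at a time, and then use $1-\prod_y(1-a_y)\ge\sum_ya_y-\sum_{y<z}a_ya_z$ with $a_y=c_0p_y^\circ/p_y\in[0,1]$. This gives
$$f_x=T\,(p_h-q_1*\dots*q_k)\ \succeq\ c_0\,Tp_h^\circ-c_0^2\,r .$$
For $t\ge0$ we have $T(t)p_h^\circ(t)=\frac12\mathbb E\left[|h|;\ |u_x|>t\right]$. Therefore
$$Tp_h^\circ=p_x^\circ+\beta,\qquad\beta(t)=\tfrac12\,\mathbb E\left[(|h|-|J|)_+;\ |J|>|t|\right].$$
So (8) follows once we show $r\preceq C\beta$ with $C$ depending only on $k$.

Since $p_y^\circ\le s$ and $\int p_y^\circ\le s^2$, we have $r\le Cs^3$ and $\int r\le Cs^4$. Thus
$$\int_0^tr\le Cs^3\min(t,s). \tag{9}$$

Next, $p_y^\circ\le p_y$ gives $\mathbb Eu_y^4=3\int t^2p_y^\circ\le3\,\mathbb Eu_y^2$. Hence $\mathbb Eh^4\le3s^2+3s^4\le3(k+1)s^2$. For a large enough $K=K(k)$ it follows that
$$\mathbb E\left[h^2;\ s/2\le|h|\le K\right]\ge s^2/2 .$$
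For $0\le t\le s/4$, restrict the expectation defining $\beta(t)$ to this range of $h$ and to $|h|/2<|J|<|h|$. We obtain $\beta(t)\ge\varphi(K)s^2/16$, and so
$$\int_0^t\beta\ge cs^2\min(t,s)\qquad\text{for all }t>0 . \tag{10}$$
Since $s\le\sqrt k$, (9) and (10) give $r\preceq C\beta$. The choice $c_0=\min(1,1/C)$ closes the induction. ∎
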